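\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\VCB}{\mathcal{VCB}}
\newcommand{\NCB}{\mathcal{NCB}}
\newcommand{\GCB}{\mathcal{GCB}}
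\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}

\title{Constrained Denoising, Posterior Sampling,\\ and the Hardness of Matching Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained denoising seeks the most accurate estimate of a latent vector among those whose distribution shares prescribed features with the latent distribution. The optimum has a closed form when the features are the mean and covariance. For further constraints, Jaffe, Ignatiadis, and Sen propose a linear program, which they solve on a grid. We determine the best worst-case guarantee that a polynomial-time method can offer when the dimension is part of the input and the prior is known and finitely supported.

First, consider nonnegative latent vectors observed through Gaussian or Poisson noise. For $0<\lambda\le1$, an average of the posterior mean and a posterior draw is nonnegative, matches the first two moments within a factor $1/\lambda$, and has $1+\lambda$ times the Bayes risk. We prove that it is NP-hard to distinguish instances where this is essentially optimal from instances where exact matching is essentially free.

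Second, for Gaussian noise, we prove a dichotomy. Add to the mean and covariance constraints any fixed finite family of continuous test functions, each applied to all tuples of coordinates of a fixed length. Under a growth condition that covers polynomials and bounded functions, either the family never changes the optimal risk, or it makes that risk NP-hard to approximate within any factor below two. Third moments are of the first kind and fourth moments are of the second. Posterior sampling attains the factor two, and in the hard case no polynomial-time empirical Bayes procedure improves on it unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Motivation}

Let $\Theta$ be a latent vector in $\R^m$ with distribution $G$, observed through one of the likelihoods
\begin{equation}\label{eq:model}
(Z\mid\Theta=\theta)\sim\mathcal N(\theta,\sigma^2I_m)
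\qquad\text{or}\qquad
(Z\mid\Theta=\theta)\sim\bigotimes_{j=1}^m\mathrm{Poi}(\theta_j/\sigma).
\end{equation}
The parameter $\sigma>0$ is known, and in the Poisson case $G$ is supported on $[0,\infty)^m$. Write $\mu$ and $A$ for the mean and covariance of $\Theta$. The posterior mean $\delta_\B(Z)$ attains the Bayes risk $R_\B$ under squared error loss. Its covariance $M$ falls short of $A$, however, so a collection of posterior means understates the variation in the population. Constrained denoising corrects this by requiring the estimates to reproduce chosen features of $G$.

\citet{JIS} treat three kinds of requirement by optimal transport. Matching the mean and covariance calls for an explicit affine transformation of $\delta_\B$. Matching the whole distribution calls for an ordinary transportation problem, with one source for each observation and one sink for each atom of the estimated prior. In between lie their general constraints, such as higher moments, or the covariance together with nonnegativity. These lead to a linear program over measures on $\R^m$. Their implementation discretizes it on a grid, whose size is exponential in $m$ (their Appendix~F). They leave open which functionals should be matched (their Section~8).

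There is also a method that involves no optimization. A draw $\Theta'$ from the posterior has law $G$, so it meets all of these constraints, and its risk is $2R_\B$. It is therefore within a factor two of every constrained oracle. For the covariance constraint the closed form attains the oracle itself. We ask for which other constraints an efficient method can guarantee a factor smaller than two.

\subsection{Two Constrained Denoising Problems}

A \emph{denoiser} is a square-integrable random vector $D\in\R^m$ that is conditionally independent of $\Theta$ given $Z$. Randomization is thus allowed, as it is in the linear programs of \citet{JIS}. The risk of $D$ is
\begin{equation}\label{eq:pyth}
R(D):=\E\|D-\Theta\|^2=R_\B+\E\|D-\delta_\B(Z)\|^2 .
\end{equation}
An \emph{instance} consists of $m$, $\sigma$, and a list of the atoms and weights of a finitely supported $G$. All of these are rational, and we always require
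\begin{equation}\label{eq:PD}
A\text{ is positive definite.}\tag{PD}
\end{equation}
This is the form in which nonparametric maximum likelihood reports a prior. For such a prior, the posterior is computed by a single pass through the list.

\medskip\noindent\textbf{Nonnegative Variance-Constrained Denoising.}
For $G$ supported on $[0,\infty)^m$, the first problem is
\begin{equation}\label{eq:NCB}
\text{minimize } R(D)\qquad\text{s.t.}\qquad \E[D]=\mu,\quad\Cov(D)=A,\quad D\in[0,\infty)^m\text{ a.s.}\tag{$\NCB$}
\end{equation}
It is a case of Example~3.14 of \citet{JIS}, and these constraints are imposed in their baseball application.

\medskip\noindent\textbf{General-Constrained Denoising.}
To state a constraint in all dimensions at once, fix $k\ge2$ and a finite set $\Psi$ of continuous functions $\R^k\to\R$, which may ignore some of their arguments. We call $\Psi$ a \emph{template}. Let $\Psi_m$ consist of the functions $d\mapsto\psi(d_{j_1},\dots,d_{j_k})$ on $\R^m$, where $\psi\in\Psi$ and $1\le j_1,\dots,j_k\le m$. The second problem is
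\begin{equation}\label{eq:GCB}
\text{minimize } R(D)\quad\text{s.t.}\quad \E[D]=\mu,\quad\Cov(D)=A,\quad\E[\psi(D)]=\E[\psi(\Theta)]\text{ for all }\psi\in\Psi_m.\tag{$\GCB$}
\end{equation}

We write $R_\NCB$ and $R_\GCB$ for the infima of these problems, and $R_\VCB$ for the infimum under the mean and covariance constraints alone. All three lie in $[R_\B,2R_\B]$.

\subsection{Summary of Results}

All of our lower bounds are worst-case statements in which $m$ is part of the input.

\medskip\noindent\textbf{Nonnegative Variance-Constrained Denoising.}
For both likelihoods we find the whole tradeoff between risk and accuracy of the moments (Theorem~\ref{thm:nonneg}). Matching the first two moments within a factor $1/\lambda$ is always possible at risk $(1+\lambda)R_\B$. It is NP-hard to tell whether this is nearly optimal or whether exact matching is possible at nearly the Bayes risk.

\medskip\noindent\textbf{General-Constrained Denoising.}
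For the Gaussian likelihood we classify all templates that satisfy a growth condition (Theorem~\ref{thm:dichotomy}). Either $R_\GCB=R_\VCB$ on every instance, or it is NP-hard to tell whether $R_\GCB$ lies near the bottom or the top of $[R_\B,2R_\B]$. The hardness survives a small constant violation of the constraints. In this class of problems, then, the closed form for the covariance has no efficient extension to any constraint that changes the optimal risk, unless $\mathsf P=\mathsf{NP}$.

\medskip\noindent\textbf{Empirical Bayes Procedures.}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the thresholds $1+\lambda$ and $2$ also limit every randomized polynomial-time procedure that denoises a whole sample, even if it is told $G$ (Theorem~\ref{thm:eb}).

\subsection{Related Literature}

Variance-constrained Bayes estimation goes back to \citet{Louis} and \citet{Ghosh}. The distribution-constrained problem was solved at the population level by \citet{Freirich} and \citet{GTS}. The factor two for posterior sampling is due to \citet{Blau}, and \citet{Freirich} trade risk against fidelity by interpolating with the posterior mean. We are not aware of an earlier hardness of approximation result for moment-constrained denoising.

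The closest earlier results concern moment problems. \citet{BP} proved that tight probability bounds are NP-hard to compute from moments up to order four on $\R^m$, or up to order two on the orthant. Membership is NP-hard for correlation polytopes \citep{Pitowsky} and for the completely positive cone \citep{DG}. These results suggest where difficulty should begin, but they give no approximation ratio for our problems. Here the moments come with a representing measure, so feasibility is never in question, and the objective must arise from a Bayesian model. What we add is the exact ratio, the tradeoff in $\lambda$, and the classification of templates. Hardness results for other transport problems appear in \citet{AB} and \citet{TSK}.

Our construction borrows from zero-knowledge proofs. Checking a secret-shared witness in such a way that a few local views reveal nothing is a technique of \citet{DFKNS} and \citet{ISW}. Adding a trivial second witness is the idea of \citet{FLS}, and our parity checks are those of \citet{Tseitin}. \citet{BG} used locally simulatable witnesses to prove that consistency of quantum marginals is QMA-hard under Karp reductions; we use them for a similar purpose, to write down moments without knowing a witness. The amplification behind Theorem~\ref{thm:nonneg} is in the spirit of parallel repetition \citep{Raz,FK}, although a telescoping sum suffices here. The convexity argument for Theorem~\ref{thm:dichotomy}(i) is classical in the theory of moments \citep{KS}.

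\section{Preliminaries on Transport and Complexity}\label{sec:prelim}

Write $\|Y\|_{L^2}:=(\E\|Y\|^2)^{1/2}$, and let $\Pi(\Sigma,\Sigma'):=W_2(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))$ be the Bures--Wasserstein distance. If $Y$ is square-integrable and $Y'$ has mean $\mu$ and covariance $A$, then \citep{Gelbrich}
\begin{equation}\label{eq:gelbrich}
\E\|Y-Y'\|^2\ge\|\E[Y]-\mu\|^2+\Pi^2(\Cov(Y),A).
\end{equation}
For each $Y$, equality holds for some such $Y'$ on an enlarged probability space. To see this, write the optimal coupling of the two centered Gaussians as $(Y_0,KY_0+W)$, with $K$ a matrix and $W$ independent of $Y_0$. Then take $Y'=\mu+K(Y-\E[Y])+W$, with $W$ independent of $Y$.

Theorem~3.3 of \citet{JIS} states that if $M$ is positive definite, then
\begin{equation}\label{eq:vcb}
\delta_\VCB(Z):=\mu+M^{-1/2}(M^{1/2}AM^{1/2})^{1/2}M^{-1/2}(\delta_\B(Z)-\mu)
\end{equation}
has mean $\mu$, covariance $A$, and risk $R_\B+\Pi^2(M,A)$. By \eqref{eq:pyth} and \eqref{eq:gelbrich}, this risk equals $R_\VCB$ even when randomization is allowed. The hypothesis on $M$ holds for every instance. Indeed, the laws of $Z$ under finitely many distinct values of $\theta$ are linear independent. So a linear function of $\delta_\B(Z)$ is constant only if the same function of $\Theta$ is constant, which \eqref{eq:PD} excludes.

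We use two results from complexity theory. Call a 3-CNF formula \emph{$\gamma$-unsatisfiable} if every assignment violates at least a fraction $\gamma$ of its clauses. The PCP theorem \citep{ALMSS} gives a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from $\gamma$-unsatisfiable ones. We fix this $\gamma$. Each of our hardness statements is proved by a deterministic polynomial-time map from formulas to instances.

Second, for each fixed $K$, one can list in time polynomial in $n$ a multiset of strings in $\{0,1\}^n$ such that any $K$ bits of a uniformly chosen member are independent and uniform \citep{ABI}. Such a multiset is called \emph{$K$-wise independent}.

\section{Oracle Constrained Bayes Denoising}\label{sec:oracle}

This section treats the problems \eqref{eq:NCB} and \eqref{eq:GCB} in turn. The hard instances are constructed in Section~\ref{sec:construction}, and the proofs are completed in Appendix~\ref{app:oracle}.

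\subsection{Nonnegative Variance-Constrained Denoising}

In practice the moments of $G$ are estimated, and one may be content to undo only part of the shrinkage. For $0<\lambda\le1$, we therefore call a denoiser \emph{$\lambda$-matched} if
\begin{equation}\label{eq:matched}
\lambda\,\E[\ell(\Theta)^2]\le\E[\ell(D)^2]\le\lambda^{-1}\,\E[\ell(\Theta)^2]
\qquad\text{for every affine }\ell:\R^m\to\R.\tag{M$_\lambda$}
\end{equation}
For $\lambda=1$ this says that $D$ has mean $\mu$ and covariance $A$.

\begin{example}[Adding posterior noise]\label{ex:noise}
Let $\Theta'$ be a posterior draw, and set
\[
D_\lambda:=(1-\sqrt\lambda)\,\delta_\B(Z)+\sqrt\lambda\,\Theta'.
\]
This denoiser is nonnegative whenever $\Theta$ is. It has mean $\mu$ and covariance $M+\lambda(A-M)$, which lies between $\lambda A$ and $A$, so it is $\lambda$-matched. By \eqref{eq:pyth}, its risk is $(1+\lambda)R_\B$.
\end{example}

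\begin{theorem}\label{thm:nonneg}
Fix $0<\lambda\le1$, $0<\eps<\lambda/2$, and either likelihood in \eqref{eq:model}. Among instances with $G$ supported on $[0,\infty)^m$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $R_\NCB\le(1+\eps)R_\B$;
\item every nonnegative $\lambda$-matched denoiser has risk at least $(1+\lambda-\eps)R_\B$.
\end{enumerate}
\end{theorem}

At $\lambda=1$, the theorem says that $R_\NCB$ is NP-hard to approximate within any factor below two. For small $\lambda$, it says that relaxing the constraint does not remove the difficulty. In case (a), an oracle matches the moments exactly at almost no cost. In case (b), even a rough match costs essentially as much as it does in Example~\ref{ex:noise}.

\subsection{General-Constrained Denoising}

Let $V_m$ be the linear span of $\Psi_m$ and the polynomials of degree at most two. These are the functions whose expectations are fixed by \eqref{eq:GCB}. Call a template
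\begin{itemize}[nosep]
\item \emph{inactive} if, for every $q$, each nonnegative member of $V_q$ is a polynomial of degree at most two;
\item \emph{active} if, for some $q$, the space $V_q$ has a nonnegative member that is not convex.
\end{itemize}
No template is both. To show that every template is one or the other, we assume that for all $q$ and all nonnegative $v\in V_q$,
\begin{equation}\label{eq:growth}
t^{-2}\max_{\|y\|\le t}v(y)\ \text{ is either bounded or tends to infinity as }t\to\infty.\tag{GR}
\end{equation}
This holds if each $\psi\in\Psi$ is the sum of a continuous semialgebraic function, such as a polynomial, and a function of at most quadratic growth. In that case the ratio differs by a bounded amount from a semialgebraic function of $t$, and such a function is eventually monotone.

Our lower bound allows the constraints to be violated. Call a denoiser \emph{$\tau$-feasible} if
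\begin{equation}\label{eq:feas}
\begin{aligned}
&\|\E[D]-\mu\|^2+\Pi^2(\Cov(D),A)\le\tau R_\B,\quad\text{and}\\
&\big|\E[\psi(D)]-\E[\psi(\Theta)]\big|\le\tau\,\big(1+\E|\psi(\Theta)|\big)\quad\text{for all }\psi\in\Psi_m,
\end{aligned}\tag{F$_\tau$}
\end{equation}
where each $\psi(D)$ is required to be integrable.

\begin{theorem}\label{thm:dichotomy}
Fix a template $\Psi$, and consider the Gaussian likelihood.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Psi$ is inactive, then $R_\GCB=R_\VCB=R_\B+\Pi^2(M,A)$ for every instance.
\item If $\Psi$ is active, then for each $0<\eps<1/2$ there is $\tau>0$ such that it is NP-hard to distinguish between the following cases:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $R_\GCB\le(1+\eps)R_\B$;
\item every $\tau$-feasible denoiser has risk at least $(2-\eps)R_\B$.
\end{enumerate}
\item Under \eqref{eq:growth}, $\Psi$ is either inactive or active.
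\end{enumerate}
\end{theorem}

Part (i) concerns the infimum. It is approached by using \eqref{eq:vcb} with probability close to one and repairing the extra constraints on the remaining event. An inactive constraint therefore need not affect the estimates reported for most units. By parts (ii) and (iii), every other template satisfying \eqref{eq:growth} is as hard to approximate as posterior sampling permits.

\begin{example}[Higher moments]
A nonnegative cubic polynomial has no terms of degree three, so the template of all third moments is inactive. The template $\{x^4\}$ is active, because $(x^2-1)^2\in V_1$. Matching only the marginal fourth moments, in addition to the mean and covariance, is thus already hard. So is matching all moments up to any fixed order of at least four.
\end{example}

\begin{example}[Tail probabilities and absolute values]
A bounded convex function on $\R^k$ is constant. Hence every template containing a bounded nonconstant function, such as a smoothed indicator of a negative effect, is active. So is $\{|x|\}$, because $x^2-|x|+1\in V_1$.
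\end{example}

The next result shows that the difficulty is due to the added constraint, and that in the Gaussian case it arises at bounded signal strength.

\begin{proposition}\label{prop:instances}
The instances in Theorems~\ref{thm:nonneg} and~\ref{thm:dichotomy}\textup{(ii)} can be chosen so that $R_\VCB\le(1+\eps)R_\B$ in both cases \textup{(a)} and \textup{(b)}. For the Gaussian likelihood they also satisfy $\|\Theta\|\le C\sigma$ and $R_\B\ge\sigma^2/C$, with $C$ independent of $m$, and the bound in case \textup{(a)} is met by a nonrandomized denoiser.
\end{proposition}

\begin{remark}[Exponential time]
In Theorem~\ref{thm:dichotomy}(ii), the dimension is linear in the number $N$ of clauses, and the proof works for any fixed $\gamma$. The gap exponential time hypothesis \citep{Dinur,MR} asserts that, for some $\gamma$, satisfiable and $\gamma$-unsatisfiable formulas cannot be distinguished in time $2^{o(N)}$. Under it, no algorithm separates (a) from (b) in time $2^{o(m)}$ times a polynomial in the input length. An exponential cost in $m$, like that of the grid, is then unavoidable.
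\end{remark}

\section{Empirical Constrained Bayes Denoising}\label{sec:emp}

An empirical Bayes method need not compute the oracle risk, and it may process all observations jointly. We show that neither freedom helps.

Let $(\Theta_i,Z_i)$, $1\le i\le n$, be independent copies of $(\Theta,Z)$. A \emph{polynomial-time procedure} is a randomized algorithm that receives the instance, including $G$, and the observations $Z_1,\dots,Z_n$ rounded to polynomially many bits. It returns $D_1,\dots,D_n$. Both $n$ and the running time are polynomial in the length of the instance.

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then $D_I$ is a denoiser for the pair $(\Theta_I,Z_I)$, because $I$ and the other observations are independent of this pair. Its risk is $\frac1n\sum_i\E\|D_i-\Theta_i\|^2$, and its law is the expected empirical distribution of the reported values. The following theorem is proved in Appendix~\ref{app:emp}.

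\begin{theorem}\label{thm:eb}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix $0<\eps<\lambda\le1$ and either likelihood. There is no polynomial-time procedure such that, on every instance with $G$ supported on $[0,\infty)^m$, the denoiser $D_I$ is nonnegative, is $\lambda$-matched, and satisfies $R(D_I)\le(1+\lambda-\eps)R_\NCB$.
\item Fix $0<\eps<1$, an active template, and the Gaussian likelihood. There is $\tau>0$ for which there is no polynomial-time procedure such that, on every instance, $D_I$ is $\tau$-feasible and satisfies $R(D_I)\le(2-\eps)R_\GCB$.
\end{enumerate}
\end{theorem}

The procedure is allowed to violate the constraints, while the oracle it is compared with must meet them exactly. Both constants are sharp: up to numerical precision, they are attained by applying $D_\lambda$, respectively $D_1$, to each observation.

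\section{Construction of the Hard Priors}\label{sec:construction}

The prior will contain a random array of bits in which exactly one row has odd parity. The data reveal every column but the last, and they say almost nothing about which row is odd. The posterior mean essentially completes the array so that all rows are even, which costs one error. A denoiser that insists on odd total parity must change some entry of this completion, which doubles the risk.

Low-order moments of the array cannot detect parity. We append further coordinates, of small total size, which certify that \emph{either the parity is odd or a given formula is satisfiable}. The certificate is secret-shared, so its low-order moments do not reveal which alternative holds. A denoiser that matches the moments will be forced to produce such a certificate, and it can use the cheaper even array only if the formula is satisfiable.

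Throughout, fix $k\ge2$ and $0<\kappa<1/10$, and put $r:=\lceil1/\kappa\rceil$ and $s:=2k+1$. The notation $O(\cdot)$ hides absolute constants. The letter $C$ denotes constants that may depend on any fixed parameter, but not on the formula or on $\tau$. The lemmas of this section are proved in Appendix~\ref{app:construction}.

\subsection{Encoding a Formula}

Let $\varphi$ be a 3-CNF formula with $N$ clauses in variables $x$, each of which occurs in some clause. We may assume that $N$ is large, by repeating all the clauses. Regard the literals $l_{j1},l_{j2},l_{j3}$ of clause $j$ as affine functions of $x$ over $\mathbb F_2$. Introduce new variables $t_1,\dots,t_r$ and $z_{jh}$, write $\xi=(t,x,z)$, and define over $\mathbb F_2$
\[
Q_j(\xi):=1+t_1+\dots+t_r+\sum_{h=1}^3z_{jh}\,l_{jh}(x),\qquad1\le j\le N.
\]
A \emph{solution} is a common zero of $Q_1,\dots,Q_N$. We use three facts.
\begin{itemize}[nosep]
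\item For each $1\le i\le r$, the vector $\xi^{(i)}:=(e_i,0,0)$ is a solution.
\item If $\varphi$ is satisfiable, then there is a solution $\xi^*$ with $t=0$.
\item If $t_1+\dots+t_r=0$ and $Q_j(\xi)=0$, then $x$ satisfies clause $j$.
\end{itemize}

Split every variable into $s$ \emph{shares}, so that $\xi=\xi_1+\dots+\xi_s$. Since $Q_j$ has degree at most two, we can fix a decomposition
\[
Q_j(\xi_1+\dots+\xi_s)=\sum_{\alpha,\beta=1}^sQ_{(j,\alpha,\beta)}
\]
in which $Q_{(j,\alpha,\beta)}$ depends only on the shares numbered $\alpha$ and $\beta$ of the at most $r+6$ variables of $Q_j$. A triple $c=(j,\alpha,\beta)$ is a \emph{cell} of clause $j$, and $\Cc$ denotes the set of all $Ns^2$ cells. For each unordered pair of distinct cells $c,c'$ of the same clause, introduce a further bit $f_{cc'}$, called a \emph{link}.

A \emph{configuration} $X$ assigns a value to every share and every link. The cell $c$ \emph{sees} the shares just described and its own $s^2-1$ links. Its \emph{view} $X|_c$ is the restriction of $X$ to these bits. A view is \emph{legal} if
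\begin{equation}\label{eq:legal}
\sum_{c'}f_{cc'}=Q_c .
\end{equation}
Let $\Omega_c$ be the set of legal views of $c$, so that $|\Omega_c|\le w:=2^{2(r+6)+s^2}$. Each link occurs in two of the equations \eqref{eq:legal}. Hence, if all cells of clause $j$ have legal views, then $Q_j(\xi)=0$.

The shares of $t_1,\dots,t_r$ form an $r\times s$ array $U(X)$ whose row sums are $t_1,\dots,t_r$. Every entry of this array is seen by some cell of every clause. We call an array \emph{even} if all of its row sums vanish in $\mathbb F_2$.

A \emph{seed} $S$ specifies the first $s-1$ shares of every variable, and all links that do not involve one of the cells $(j,s,s)$. A seed $S$ and a solution $\xi$ determine a unique configuration $X(S,\xi)$ whose shares sum to $\xi$ and whose views are all legal. The last shares are determined by $\xi$, and the link from a cell $c$ to $(j,s,s)$ is determined by \eqref{eq:legal} for $c$. The equation for $(j,s,s)$ then follows from $Q_j(\xi)=0$.

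\begin{lemma}\label{lem:private}
If $S$ is uniformly distributed, then the joint law of the views of any $k$ cells in $X(S,\xi)$ is the same for all solutions $\xi$.
\end{lemma}

For fixed $\xi$, each view depends on at most $K_0:=(r+6)s+s^4$ bits of the seed. Let $\mathcal S$ be a $kK_0$-wise independent multiset of seeds of polynomial size. The views of any $k$ cells have the same joint law when $S$ is drawn from $\mathcal S$ as when $S$ is uniform.

A denoiser will produce only fractional versions of configurations. A \emph{pseudo-configuration} $p$ consists of a real vector $(p_c(\omega))_{\omega\in\Omega_c}$ with sum one for each cell $c$, such that for every bit $u$ the number
\[
\bar p(u):=\sum_{\omega\in\Omega_c}p_c(\omega)\,\omega(u)
\]
is the same for all cells $c$ that see $u$. Negative entries are allowed. Let $U(p)$ be the real $r\times s$ array of the values of $\bar p$ at the shares of $t$, and put
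\[
\Delta(p):=\frac1{|\Cc|}\sum_{c\in\Cc}\sum_{\omega\in\Omega_c}\dist\big(p_c(\omega),\{0,1\}\big)^2 .
\]

\begin{lemma}\label{lem:round}
Let $C_0:=4w^2s^2/(\gamma\kappa^2)$. If $\varphi$ is $\gamma$-unsatisfiable, then every pseudo-configuration $p$ and every even array $v\in\{0,1\}^{r\times s}$ satisfy
\[
\|U(p)-v\|^2\ge1-\kappa-C_0\Delta(p),
\]
where arrays carry the Euclidean norm.
\end{lemma}

\subsection{The Prior and Its Risk}\label{subsec:prior}

Fix an integer $T\ge1$. Draw $S_1,\dots,S_T$ uniformly from $\mathcal S$ and $J_1,\dots,J_T$ uniformly from $\{1,\dots,r\}$, all independently. Put $X_i:=X(S_i,\xi^{(J_i)})$ and $\bX:=(X_1,\dots,X_T)$. The latent vector is
\begin{equation}\label{eq:prior}
\Theta:=\theta(\bX)+\eta\zeta,\qquad\theta(\bX):=\big(\vis(\bX),\hid(\bX)\big),
\end{equation}
with the following ingredients.

The \emph{visible} part $\vis(\bX)$ lists the arrays $U(X_1),\dots,U(X_T)$. The first $s-1$ columns of each array are multiplied by an integer $b$, and the last column by an integer $a\le b$. We call these coordinates \emph{loud} and \emph{faint}, respectively.

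The \emph{hidden} part is chosen separately for each theorem. It is an efficiently computable function, defined on all $T$-tuples of configurations with legal views, with polynomially many rational entries. We write $m_0$ for their number and assume that they are bounded in absolute value by a constant $B\ge1$. They must be nonnegative in the Poisson case. Each entry must depend only on the view of at most one cell in each $X_i$. The dimension is $m=Trs+m_0$.

Finally, $\zeta$ is uniform on $\{0,e_1,\dots,e_m\}$ and independent of $\bX$, and $0<\eta\le1$. This term serves only to ensure \eqref{eq:PD}. We set
\[
a:=\lceil B\sqrt{m_0}/\kappa\rceil,\qquad
\sigma:=\begin{cases}\lceil3\sqrt T/\kappa\rceil\,a&\text{(Gaussian)},\\ \lceil3\sqrt{mT}/\kappa\rceil\,a&\text{(Poisson)},\end{cases}
\qquad b:=L\sigma ,
\]
where the integer $L$ is supplied by the next lemma. Note that $\|\hid(\bX)\|\le\kappa a$ and $1\le\kappa a$. The prior has at most $(r|\mathcal S|)^T(m+1)$ atoms and can be listed in polynomial time.

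Let $\Ec$ be the set of visible vectors formed from $T$ even arrays, scaled in the same way. For $d=(d_\vis,d_\hid)\in\R^m$, define the $1$-Lipschitz function
\[
g(d):=\min\big\{\dist(d_\vis,\Ec),\,a\sqrt T\big\}.
\]

\begin{lemma}\label{lem:risk}
There is a choice of $L$, independent of $\eta$, with $L\le C$ in the Gaussian case and $L\le C\log m$ in the Poisson case, for which the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Condition \eqref{eq:PD} holds, $R_\B=(1+O(\kappa))Ta^2$, and $R_\VCB\le(1+O(\kappa))R_\B$.
\item If $\varphi$ is satisfiable, then there is a finitely-valued denoiser with risk at most $(1+O(\kappa))R_\B$, any $k$ of whose coordinates have the same joint law as the corresponding coordinates of $\Theta$.
\item Every denoiser satisfies $\sqrt{R(D)-R_\B}\ge\|g(D)\|_{L^2}-O(\sqrt\kappa)\,a\sqrt T$.
\end{enumerate}
\end{lemma}

Part (ii) gives case (a) of both hardness theorems. By part (iii), case (b) reduces to a lower bound on $\E[g(D)^2]$, which involves only the law of $D$.

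\section{Discussion}

For a listed prior, matching the covariance takes a matrix computation, and matching the whole distribution across a sample takes a polynomial-size transportation problem. Our results show that the constraints in between can be harder than both. Once a constraint leaves the output distribution partly free, making good use of that freedom can require solving an NP-hard problem.

The lower bounds say nothing against the grid method in one or two dimensions, where \citet{JIS} apply it, and they do not conflict with rates of convergence proved in fixed dimension. Our priors are highly structured, and the condition numbers of their covariance matrices grow polynomially with $m$. It would be useful to know which assumptions on $G$ make fourth moments or nonnegativity tractable in high dimension. We also do not know an analogue of the full tradeoff in Theorem~\ref{thm:nonneg} for general active templates.

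\appendix

\section{Proofs from Section~\ref{sec:construction}}\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lem:private}]
The shares are uniform subject to having sum $\xi$. The $k$ chosen cells see at most $2k<s$ shares of each variable, so the shares they see are independent uniform bits.

Given all the shares, the links of different clauses are independent, and those of clause $j$ are uniform among the solutions of its $s^2$ equations \eqref{eq:legal}. Pick a cell $c_0$ of clause $j$ that is not among the chosen ones, which is possible because $k<s^2$. A uniform solution can also be generated by drawing the links that avoid $c_0$ independently and uniformly, and then solving for $f_{cc_0}$ in the equation of each $c\ne c_0$. In this description, the links seen by a chosen cell $c$ are functions of the free bits and of $Q_c$. Since $Q_c$ depends only on shares seen by $c$, the joint law of the chosen views does not involve $\xi$.
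\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We may assume $\Delta(p)<1/C_0$, since otherwise the right side is negative. Put $\rho:=\kappa/(2w)$, so that $C_0=s^2/(\gamma\rho^2)$. Call a cell \emph{sharp} if all of its entries $p_c(\omega)$ are within $\rho$ of $\{0,1\}$. The number of cells that are not sharp is at most $Ns^2\Delta(p)/\rho^2<\gamma N$.

The entries of a sharp cell sum to one, and $w\rho<1$. So exactly one of them, say $p_c(\omega_c)$, is within $\rho$ of one. It follows that
\begin{equation}\label{eq:sharp}
|\bar p(u)-\omega_c(u)|\le w\rho=\kappa/2\qquad\text{for every bit $u$ seen by $c$.}
\end{equation}
Let $X$ be the configuration with $X(u)=1$ exactly when $\bar p(u)>1/2$, and let $\xi=(t,x,z)$ be the sum of its shares. By \eqref{eq:sharp}, the view of each sharp cell in $X$ is the legal view $\omega_c$. More than $(1-\gamma)N$ clauses have only sharp cells, and $Q_j(\xi)=0$ for each of them.

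If $t_1+\dots+t_r=0$, then $x$ would satisfy all of these clauses, which is impossible. Hence $U(X)$ is not even, and it differs from $v$ in some entry $u$. This entry is seen by a cell of every clause, and therefore by a sharp cell. Now \eqref{eq:sharp} gives $|\bar p(u)-v(u)|^2\ge(1-\kappa/2)^2\ge1-\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Condition \eqref{eq:PD} holds because $A\succeq\eta^2\Cov(\zeta)$.

\emph{Lower bound on the Bayes risk.}
Reveal $S_1,\dots,S_T$ and $\zeta$ to the estimator. This fixes the loud coordinates. The possible values of $\Theta$ are then indexed by $(J_1,\dots,J_T)$, which is still uniform. Their faint parts form a set of diameter $a\sqrt{2T}$, and the values themselves are within $a\sqrt{2T}+2\kappa a\le3a\sqrt T$ of each other.

The total variation distance between the laws of $Z$ under $\theta$ and $\theta'$ is at most $\|\theta-\theta'\|/\sigma$ in the Gaussian case. In the Poisson case it is at most $\|\theta-\theta'\|_1/\sigma\le\sqrt m\,\|\theta-\theta'\|/\sigma$. By the choice of $\sigma$, the possible laws of $Z$ are within $\kappa$ of each other.

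The posterior mean of the faint part lies in the convex hull of its possible values, so its loss is at most $2Ta^2$. Replacing all the laws of $Z$ by one of them therefore changes its risk by at most $2\kappa Ta^2$. After this replacement the data are independent of $(J_1,\dots,J_T)$, so the risk is at least the total variance of the faint part. Each of the $Tr$ faint coordinates has variance $a^2r^{-1}(1-r^{-1})$. Consequently
\begin{equation}\label{eq:RBlower}
R_\B\ge Ta^2(1-1/r)-2\kappa Ta^2\ge(1-3\kappa)Ta^2 .
\end{equation}

\emph{A family of nearly Bayes denoisers.}
Let $Y\in\{0,1\}^{Tr(s-1)}$ be the vector of loud bits. It is uniform, since $r(s-1)\le K_0$. Estimate each loud bit by comparing the corresponding $Z_j/\sigma$ (Gaussian) or $Z_j$ (Poisson) with $L/2$. The mean of this statistic is in $[0,1]$ if the bit is zero, and is at least $L$ if the bit is one. By Chernoff bounds, the resulting estimate $\hat Y$ satisfies
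\[
\Pbb(\hat Y\ne Y)\le\pi:=6Trs\,e^{-L/8}.
\]
Choose $L$ as the least positive integer with $\pi\,rs\,b^2\le\kappa a^2$. It has the stated size, because $b/a=L\sigma/a$ and $\sigma/a$ is at most $C$ or $C\sqrt m$ in the two cases.

The law of $\hat Y$ is within $\pi$ of uniform in total variation. A maximal coupling therefore gives a randomized function $\tilde Y$ of $\hat Y$ that is exactly uniform and has $\Pbb(\tilde Y\ne Y)\le2\pi$. Let $\tilde V$ be the unique member of $\Ec$ with loud bits $\tilde Y$. When $\tilde Y=Y$, the vectors $\tilde V$ and $\vis(\bX)$ differ in exactly one faint coordinate of each array. Hence
\[
\E\|\tilde V-\vis(\bX)\|^2\le Ta^2+2\pi\,Trs\,b^2\le(1+2\kappa)Ta^2 .
\]
By the triangle inequality, any denoiser of the form $(\tilde V,H)+\eta\zeta'$, with $\|H\|_{L^2}\le\kappa a$ and $\|\zeta'\|\le1$, has risk at most
\begin{equation}\label{eq:family}
\big((1+\kappa)a\sqrt T+2\kappa a+2\big)^2\le(1+5\kappa)^2\,Ta^2 .
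\end{equation}
Together with \eqref{eq:RBlower}, this gives $R_\B=(1+O(\kappa))Ta^2$.

\emph{Proof of the rest of (i).}
In both $\tilde V$ and $\vis(\bX)$, any two of the underlying bits are independent and uniform. The two vectors thus have the same mean and covariance. Write the linear regression of $\hid(\bX)$ on $\vis(\bX)$ as $\nu+K\vis(\bX)$, and let $W$ be an independent centered Gaussian vector with the residual covariance. With $H:=\nu+K\tilde V+W$, the vector $(\tilde V,H)$ has the mean and covariance of $\theta(\bX)$. In particular $\|H\|_{L^2}\le\kappa a$. Taking $\zeta'$ to be an independent copy of $\zeta$ gives a denoiser with mean $\mu$ and covariance $A$ to which \eqref{eq:family} applies.

\emph{Proof of (ii).}
Extend $\tilde Y$ by fresh random bits to $T$ independent uniform seeds $\tilde S_1,\dots,\tilde S_T$. Put $\tilde X_i:=X(\tilde S_i,\xi^*)$ and $D:=\theta(\tilde\bX)+\eta\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Since $\xi^*$ has $t=0$, we have $\vis(\tilde\bX)=\tilde V$, and \eqref{eq:family} applies.

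Any $k$ coordinates of $\theta(\cdot)$ depend on the views of at most $k$ cells in each of the $T$ configurations. These configurations are independent, both in $\bX$ and in $\tilde\bX$. By Lemma~\ref{lem:private} and the choice of $\mathcal S$, the $k$ coordinates have the same joint law in the two cases. Adding the independent terms $\eta\zeta$ and $\eta\zeta'$ preserves this.

\emph{Proof of (iii).}
Let $D^0:=(\tilde V,0)$. By \eqref{eq:pyth}, \eqref{eq:RBlower}, and \eqref{eq:family}, we have $\E\|D^0-\delta_\B(Z)\|^2=O(\kappa)Ta^2$. Since $\tilde V\in\Ec$, we also have $\|D-D^0\|\ge g(D)$. The claim follows from \eqref{eq:pyth} and the triangle inequality in $L^2$.
\end{proof}

\section{Proofs from Section~\ref{sec:oracle}}\label{app:oracle}

In this appendix, $\Lc$ denotes the affine hull of the support of $\theta(\bX)$. Every affine identity satisfied by $\theta(\bX)$ holds on all of $\Lc$, and \eqref{eq:prior} gives $\dist(\Theta,\Lc)\le\eta$.

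\subsection{Nonnegative Variance-Constrained Denoising}

\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
Take $k=2$ and $T:=\lceil C_0/\kappa\rceil$. A \emph{history} of length $i\le T$ is a sequence $h=(c_1,\omega_1,\dots,c_i,\omega_i)$ with $c_l\in\Cc$ and $\omega_l\in\Omega_{c_l}$. The hidden part has one coordinate for each nonempty history, namely
\[
\mathbf 1\big\{X_l|_{c_l}=\omega_l\text{ for all }l\le i\big\}.
\]
This meets the requirements of Section~\ref{subsec:prior} with $B=1$. Put $n_0:=(r|\mathcal S|)^T$, and choose a rational $\eta$ of inverse polynomial size with
\begin{equation}\label{eq:eta}
\eta\,(1+n_0b\sqrt m)\le\kappa\sqrt\lambda .
\end{equation}

If $\varphi$ is satisfiable, the denoiser of Lemma~\ref{lem:risk}(ii) has the bivariate marginals of $\Theta$. It is therefore feasible for \eqref{eq:NCB}, and case (a) holds when $\kappa$ is small. From now on, suppose that $\varphi$ is $\gamma$-unsatisfiable.

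\emph{Step 1: a pointwise inequality.}
For $d\in\R^m$, write $d(h)$ for the coordinate indexed by $h$, with $d(\varnothing):=1$. Write $d_i$ for the $i$th visible array with the factors $a$ and $b$ divided out. Define
\[
\Gamma_i(d):=|\Cc|^{-i}\sum_{h\text{ of length }i}d(h)^2,\qquad\Pc:=\Lc\cap[0,\infty)^m .
\]
We claim that
\begin{equation}\label{eq:pointwise}
g(d)^2\ge Ta^2\big(\Gamma_T(d)-2\kappa\big)\qquad\text{for all }d\in\Pc.
\end{equation}

Fix $d\in\Pc$ and a history $h$ of length less than $T$. For each cell $c$, we have $\sum_\omega d(h,c,\omega)=d(h)$. For each bit $u$, the sum $\sum_\omega d(h,c,\omega)\,\omega(u)$ is the same for all cells $c$ that see $u$. Both identities hold for $\theta(\bX)$, and hence on $\Lc$. So if $d(h)>0$, then
\[
p^h_c(\omega):=d(h,c,\omega)/d(h)
\]
defines a pseudo-configuration with entries in $[0,1]$. If $d(h)=0$, all extensions of $h$ have value zero, and we omit $h$ from the sums below. Using $y(1-y)\ge\dist(y,\{0,1\})^2$ for $y\in[0,1]$, we get
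\begin{align}
\Gamma_{i-1}(d)-\Gamma_i(d)
&=|\Cc|^{-(i-1)}\sum_{h\text{ of length }i-1}d(h)^2\,\frac1{|\Cc|}\sum_{c,\omega}p^h_c(\omega)\big(1-p^h_c(\omega)\big)\notag\\
&\ge|\Cc|^{-(i-1)}\sum_{h\text{ of length }i-1}d(h)^2\,\Delta(p^h).\label{eq:decrement}
\end{align}
In particular, $1=\Gamma_0(d)\ge\Gamma_1(d)\ge\dots\ge\Gamma_T(d)$.

Now fix cells $c_1,\dots,c_{i-1}$, and let $h$ range over the histories of length $i-1$ with these cells. Two more identities inherited from $\theta(\bX)$ give
\[
\sum_hd(h)=1,\qquad d_i=\sum_hd(h)\,U(p^h).
\]
Let $v$ be an even array. The entries of $U(p^h)$ lie in $[0,1]$ and those of $v$ lie in $\{0,1\}$. So in each entry of $d_i-v=\sum_hd(h)(U(p^h)-v)$, all the terms have the same sign. It follows from this and Lemma~\ref{lem:round} that
\[
\|d_i-v\|^2\ge\sum_hd(h)^2\,\|U(p^h)-v\|^2\ge\sum_hd(h)^2\big(1-\kappa-C_0\Delta(p^h)\big).
\]
Averaging over $c_1,\dots,c_{i-1}$ and using \eqref{eq:decrement} yields
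\[
\|d_i-v\|^2\ge(1-\kappa)\,\Gamma_T(d)-C_0\big(\Gamma_{i-1}(d)-\Gamma_i(d)\big).
\]
We sum over $i$, allowing a different $v$ for each $i$. The last terms telescope, and since $b\ge a$ we obtain
\[
\dist(d_\vis,\Ec)^2\ge a^2\big((1-\kappa)\,T\,\Gamma_T(d)-C_0\big)\ge Ta^2\big(\Gamma_T(d)-2\kappa\big).
\]
The right side is at most $Ta^2$, so \eqref{eq:pointwise} follows. The identities above also show that all coordinates of $d$ lie in $[0,b]$. Thus $\Pc$ has diameter at most $b\sqrt m$.

\emph{Step 2: nonnegative points near $\Lc$ are near $\Pc$.}
Let $\mu_0:=\E[\theta(\bX)]\in\Pc$. The vector $\theta(\bX)$ has nonnegative integer entries and is determined by $n_0$ equally likely outcomes. So each coordinate either vanishes on $\Lc$ or is at least $1/n_0$ at $\mu_0$.

Let $d\in[0,\infty)^m$, let $d'$ be its projection onto $\Lc$, and put $e:=\|d-d'\|$. Every coordinate of $d'$ is at least $-e$. Therefore
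\[
d'':=\frac{d'+n_0e\,\mu_0}{1+n_0e}\in\Pc,\qquad\text{and}\qquad d'-d''=n_0e\,(d''-\mu_0).
\]
This gives $\|d-d''\|\le(1+n_0b\sqrt m)\dist(d,\Lc)$.

\emph{Step 3: conclusion.}
Let $D$ be nonnegative and $\lambda$-matched. Both $\dist(\cdot,\Lc)^2$ and $\Gamma_T$ are sums of squares of affine functions. Moreover, $\Gamma_T(\Theta)\ge\Gamma_T(\theta(\bX))=1$. So \eqref{eq:matched} gives
\[
\E[\dist(D,\Lc)^2]\le\eta^2/\lambda,\qquad\E[\Gamma_T(D)]\ge\lambda .
\]
By Step~2 and \eqref{eq:eta}, there is a random $D''\in\Pc$ with $\|D-D''\|_{L^2}\le\kappa$. Since $\sqrt{\Gamma_T}$ is $1$-Lipschitz, $\E[\Gamma_T(D'')]\ge\lambda-2\kappa$. Then \eqref{eq:pointwise} gives $\E[g(D'')^2]\ge(\lambda-4\kappa)Ta^2$. As $g$ is $1$-Lipschitz and bounded by $a\sqrt T$, we conclude that
\begin{equation}\label{eq:noA}
\E[g(D)^2]\ge(\lambda-6\kappa)\,Ta^2 .
\end{equation}
By parts (i) and (iii) of Lemma~\ref{lem:risk}, $R(D)\ge(1+\lambda-O(\sqrt\kappa))R_\B$. Case (b) holds when $\kappa$ is small.
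\end{proof}

\subsection{General-Constrained Denoising}

We often use that $V_m$ contains $d\mapsto v(d_{j_1},\dots,d_{j_q})$ whenever $v\in V_q$. We also use that a nonconvex function stays nonconvex after adding a sufficiently small multiple of $\|\cdot\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
Clearly $R_\GCB\ge R_\VCB$. For the converse, let $V_+$ be the cone of nonnegative functions in the finite-dimensional space $V_m$. Let $\mathcal K$ be the convex cone generated by point evaluations in the dual space. By the bipolar theorem, the closure of $\mathcal K$ consists of the functionals that are nonnegative on $V_+$. A functional that is strictly positive on $V_+\setminus\{0\}$ is interior to this closure, by compactness of the unit sphere of $V_+$. It then belongs to $\mathcal K$, because a convex set in finite dimension has the same interior as its closure.

The denoiser \eqref{eq:vcb} is bounded, as $G$ has finite support. For $0<\beta<1$, consider the functional
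\[
\mathcal I(v):=\beta^{-1}\big(\E[v(\Theta)]-(1-\beta)\,\E[v(\delta_\VCB(Z))]\big),\qquad v\in V_m.
\]
On polynomials of degree at most two it equals $\E[v(\Theta)]$. Since $\Psi$ is inactive, every nonzero $v\in V_+$ is such a polynomial, and its zero set lies in a hyperplane. So $\mathcal I(v)>0$ by \eqref{eq:PD}. Hence $\mathcal I$ is integration against a finitely supported measure $\nu$, which is a probability measure with mean $\mu$ and covariance $A$.

Report $\delta_\VCB(Z)$ with probability $1-\beta$, and an independent draw from $\nu$ otherwise. This denoiser is feasible for \eqref{eq:GCB}, and its risk is $(1-\beta)R_\VCB+2\beta\tr(A)$. Let $\beta\to0$.
\end{proof}

For part (ii), we first show that an active template can force a coordinate to be nearly binary.

\begin{lemma}\label{lem:switch}
Let $\Psi$ be active. There is $q$ such that for every $0<\rho<1$ there are $\Lambda\in V_{1+q}$ and $y_0,y_1\in\mathbb Q^q$ with
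\[
\Lambda(x,y)\ge\dist(x,\{0,1\})^2\quad\text{on }\R\times\R^q,\qquad\Lambda(0,y_0)\le\rho,\qquad\Lambda(1,y_1)\le\rho .
\]
\end{lemma}

\begin{proof}
Add a small multiple of $\|\cdot\|^2$ to a nonnegative nonconvex member of $V_q$. This gives a nonconvex $W\in V_q$ of superlinear growth. Its convex envelope $W^{**}$ is finite and satisfies $W^{**}(y^*)<W(y^*)$ at some point $y^*$. After subtracting an affine function that supports $W^{**}$ at $y^*$, we have $W\ge0$ and $W^{**}(y^*)=0<W(y^*)$.

The zero set $E$ of $W$ is compact, and we claim that $y^*$ lies in its convex hull. Otherwise there is an affine $\ell$ with $\ell(y^*)>0$ and $\ell<0$ on $E$. On $\{\ell\ge0\}$, the function $W$ is positive, continuous, and superlinear. So $W\ge\beta\ell$ everywhere for some $\beta>0$, which contradicts $W^{**}(y^*)=0$.

Since $y^*\notin E$, the closed set $E$ is not convex. It therefore contains distinct points $y_0^*,y_1^*$ such that the open segment between them avoids $E$. The function
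\[
F(x,y):=W(y)+\|y-(1-x)y_0^*-xy_1^*\|^2
\]
is a nonnegative member of $V_{1+q}$ that vanishes at $(0,y_0^*)$ and $(1,y_1^*)$. On $[\rho/2,1-\rho/2]\times\R^q$ it is positive and tends to infinity with $\|y\|$, so it is at least some $f_0>0$ there. Define
\[
\Lambda(x,y):=x(x-1)+\rho/2+F(x,y)/f_0 ,
\]
and write $e:=\dist(x,\{0,1\})$. If $x\notin[0,1]$, then $x(x-1)\ge e^2$. If $x\in[0,1]$, then $x(x-1)=e^2-e$, and either $e\le\rho/2$ or $F(x,y)/f_0\ge1\ge e$. In all cases $\Lambda(x,y)\ge e^2$. Finally, $\Lambda(0,y_0^*)=\Lambda(1,y_1^*)=\rho/2$, and we take rational points $y_0,y_1$ close enough to $y_0^*,y_1^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii)]
Let $k$ be the number of arguments of the template, and take $T=1$ and $\eta=1$. Apply Lemma~\ref{lem:switch} with $\rho:=\kappa/(wC_0)$. For each cell $c$ and each $\omega\in\Omega_c$, the hidden part has a block of $1+q$ coordinates. This block equals $(1,y_1)$ if $X_1|_c=\omega$, and $(0,y_0)$ otherwise. The points $y_0,y_1$ are constants built into the reduction. There are at most $w|\Cc|$ blocks, so $m$, $a^2$, and $R_\B$ are all at most $CN$.

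If $\varphi$ is satisfiable, the denoiser of Lemma~\ref{lem:risk}(ii) is feasible for \eqref{eq:GCB}, and case (a) holds when $\kappa$ is small. From now on, suppose that $\varphi$ is $\gamma$-unsatisfiable and that $D$ is $\tau$-feasible with $\tau\le1$.

For $d\in\R^m$, let $d_{c,\omega}$ be the block indexed by $(c,\omega)$, and let $p_c(\omega)$ be its first entry. Define $\Delta(d)$ from these entries by the formula for $\Delta(p)$. If $d\in\Lc$, then $p$ is a pseudo-configuration and $d_\vis$ is the scaled array $U(p)$, because these are affine identities satisfied by $\theta(\bX)$. Lemma~\ref{lem:round} then gives
\begin{equation}\label{eq:pointB}
g(d)^2\ge a^2\big(1-\kappa-C_0\Delta(d)\big)\qquad\text{for all }d\in\Lc.
\end{equation}
It remains to show that $D$ is close to $\Lc$ and that $\Delta(D)$ is small.

By \eqref{eq:feas} and the equality case of \eqref{eq:gelbrich}, there is $D'$ with mean $\mu$ and covariance $A$ such that $\|D-D'\|_{L^2}\le\sqrt{\tau R_\B}$. The function $\dist(\cdot,\Lc)^2$ is a quadratic polynomial, so $\E[\dist(D',\Lc)^2]=\E[\dist(\Theta,\Lc)^2]\le1$. The projection $D''$ of $D$ onto $\Lc$ thus satisfies
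\begin{equation}\label{eq:proj}
\|D-D''\|_{L^2}\le\sqrt{\tau R_\B}+1\le C\sqrt{\tau N}+1 .
\end{equation}

Next, put $\bar\Lambda(d):=|\Cc|^{-1}\sum_{c,\omega}\Lambda(d_{c,\omega})$, so that $\bar\Lambda\ge\Delta$. The term $\zeta$ moves at most one block, and by at most one unit. Hence
\[
\E[\bar\Lambda(\Theta)]\le w\rho+C/N=\kappa/C_0+C/N .
\]
Write $\Lambda$ as a polynomial $\Lambda_2$ of degree at most two plus a fixed linear combination of members of $\Psi_{1+q}$. The hidden coordinates of $\Theta$ are bounded by $B+1$. So by \eqref{eq:feas}, the second part contributes at most $C\tau$ to $|\E[\bar\Lambda(D)]-\E[\bar\Lambda(\Theta)]|$.

Let $\bar\Lambda_2$ be the corresponding average of $\Lambda_2$. Then $\E[\bar\Lambda_2(D')]=\E[\bar\Lambda_2(\Theta)]$, and the Cauchy--Schwarz inequality gives
\[
|\bar\Lambda_2(D)-\bar\Lambda_2(D')|\le\frac CN\,\|D-D'\|\,\big(\sqrt N+\|D'_\hid\|+\|D-D'\|\big).
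\]
Since $\E\|D'_\hid\|^2=\E\|\Theta_\hid\|^2\le CN$, the right side has expectation at most $C\sqrt\tau$. Altogether,
\[
\E[\Delta(D)]\le\E[\bar\Lambda(D)]\le\kappa/C_0+C\sqrt\tau+C/N .
\]

The function $\sqrt\Delta$ is $|\Cc|^{-1/2}$-Lipschitz. In view of \eqref{eq:proj}, we may take $\tau$ a sufficiently small constant and $N$ sufficiently large that
\[
\E[\Delta(D'')]\le2\kappa/C_0\qquad\text{and}\qquad\|D-D''\|_{L^2}\le2\kappa a .
\]
Then \eqref{eq:pointB} gives $\E[g(D'')^2]\ge(1-3\kappa)a^2$. As $g$ is $1$-Lipschitz and bounded by $a$, we conclude that
\begin{equation}\label{eq:noB}
\E[g(D)^2]\ge(1-7\kappa)\,a^2 .
\end{equation}
By parts (i) and (iii) of Lemma~\ref{lem:risk}, $R(D)\ge(2-O(\sqrt\kappa))R_\B$. Case (b) holds when $\kappa$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(iii)]
Suppose that $\Psi$ is not inactive, and let $v\in V_q$ be nonnegative and not a polynomial of degree at most two. It suffices to find a nonconvex function in some $V_{q'}$ that is bounded below. We may assume that $v$ is convex. Put $v^+(t):=\max_{\|y\|\le t}v(y)$. By \eqref{eq:growth}, there are two cases.

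\emph{Case 1: $v^+(t)/t^2\to\infty$.}
For $x\in\R$ and $2q$ points $y_{j,\pm}\in\R^q$, define
\[
W:=\sum_{j,\pm}v(y_{j,\pm})+4qK\sum_{j,\pm}\|y_{j,\pm}\mp xe_j\|^2-Kx^2 ,
\]
which belongs to $V_{1+2q^2}$. On the line $y_{j,\pm}=\pm xe_j$, it equals $\sum_{j,\pm}v(\pm xe_j)-Kx^2$. This is not convex if $K>0$ is large, and we fix such a $K$.

If $\|y_{j,\pm}\mp xe_j\|>|x|/(2\sqrt q)$ for one of the points, then $W\ge0$. Otherwise, every unit vector $u$ satisfies
\[
\max_{j,\pm}\langle u,y_{j,\pm}\rangle\ge|x|\,\|u\|_\infty-\frac{|x|}{2\sqrt q}\ge\frac{|x|}{2\sqrt q}.
\]
The convex hull of the points then contains the centered ball of radius $|x|/(2\sqrt q)$. Since $v$ is convex and nonnegative, $W\ge v^+(|x|/(2\sqrt q))-Kx^2$. This is bounded below in $x$.

\emph{Case 2: $v(y)\le C(1+\|y\|^2)$ for all $y$.}
There is $h\in\R^q$ such that $v_h:=v(\cdot+h)-v$ is not affine. Otherwise every mollification of $v$ would have constant Hessian, and $v$ would be a locally uniform limit of quadratic polynomials, hence quadratic itself. Choose a sign and $\beta>0$ such that $\pm v_h+\beta\|\cdot\|^2$ is not convex. Define
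\[
W(y,y'):=\pm\big(v(y')-v(y)\big)+\beta\|y\|^2+K\|y'-y-h\|^2 ,
\]
which belongs to $V_{2q}$. Its restriction to $\{y'=y+h\}$ is not convex.

A nonnegative convex function of at most quadratic growth is $C(1+t)$-Lipschitz on the ball of radius $t$. With $e:=y'-y-h$, this gives
\[
|v(y')-v(y)|\le C\,(1+\|e\|)\,(1+\|y\|+\|e\|).
\]
By Young's inequality, $W$ is bounded below once $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instances}]
The bound on $R_\VCB$ is Lemma~\ref{lem:risk}(i). In the Gaussian case, $\sigma/a$ and $b/\sigma$ are bounded by constants. So $\|\Theta\|\le b\sqrt{Trs}+2\kappa a\le C\sigma$, and $R_\B\ge\sigma^2/C$ by \eqref{eq:RBlower}.

For the last claim we use the theorem of \citet{DWW}. It states that if the observation has one of finitely many atomless laws and there are finitely many actions, then for every randomized rule some nonrandomized rule has the same distribution of actions under each law. Applied to the denoiser of Lemma~\ref{lem:risk}(ii), it preserves the joint law of $(\Theta,D)$.
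\end{proof}

\section{Proofs from Section~\ref{sec:emp}}\label{app:emp}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
We treat both parts together, putting $\lambda=1$ in part (ii). Choose $\kappa$ small in terms of $\eps$, and use the instances constructed for Theorem~\ref{thm:nonneg} or Theorem~\ref{thm:dichotomy}(ii), with the corresponding $\tau$ in the latter case. Suppose that a procedure with the stated properties exists, and consider
\[
\chi:=\frac{\E[g(D_I)^2]}{Ta^2}\in[0,1].
\]
If $\varphi$ is $\gamma$-unsatisfiable, then \eqref{eq:noA} or \eqref{eq:noB} gives $\chi\ge\lambda-7\kappa\ge\lambda-\eps/4$.

If $\varphi$ is satisfiable, then the constrained oracle has risk at most $(1+O(\kappa))R_\B$. The guarantee of the procedure gives $R(D_I)-R_\B\le(\lambda-\eps+O(\kappa))R_\B$. By parts (i) and (iii) of Lemma~\ref{lem:risk}, we get $\chi\le\lambda-\eps+O(\sqrt\kappa)\le\lambda-\eps/2$.

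The function $g^2$ is computable in polynomial time, since $\Ec$ has constant size. The rounded observations can be simulated in polynomial time, up to exponentially small error in total variation. By Hoeffding's inequality, $O(\eps^{-2})$ independent runs of the procedure estimate $\chi$ within $\eps/10$ with probability at least $2/3$. This distinguishes satisfiable from $\gamma$-unsatisfiable formulas, so $\mathsf{NP}\subseteq\mathsf{BPP}$, a contradiction.
\end{proof}

\end{document}
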